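\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\begin{document}

\title{Sign-Perturbed Sums for ARX Systems:\\ A Short Proof of Strong Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sign-Perturbed Sums (SPS) method turns a finite data record into a confidence region of exactly known coverage. Car\`e, Weyer, Cs\'aji and Campi proved that, for ARX systems, these regions shrink almost surely to the true parameter. We give a short, elementary proof of their theorem. It rests on Hoeffding's inequality, applied to sums that do not depend on the parameter, and on one polynomial identity. No limiting covariance matrix, equicontinuity estimate or covering of the parameter set is needed. The proof works under weaker assumptions and also gives the almost sure rate $\sqrt{(\log n)/n}$. This rate in turn shortens the analysis of the asymptotic shape of the regions.
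\end{abstract}

\section{Introduction}

A model identified from noisy data is of limited use without a statement of its accuracy. The classical confidence ellipsoids provide one, but their coverage is guaranteed only in the limit of infinitely many data. The \emph{Sign-Perturbed Sums} (SPS) method of Cs\'aji, Campi and Weyer \cite{SPS} has exact coverage at every sample size, provided that the noise is symmetric. Since coverage says nothing about size, one also wants the regions to be \emph{strongly consistent}, that is, to contract to the true parameter with probability one (w.p.1).

For regressors that are independent of the noise, consistency and asymptotic shape were treated in \cite{WCC}, and finite-sample bounds on the diameter in \cite{SC}. A variant based on instrumental variables was shown to be consistent in \cite{Volpe}. Least-squares SPS for \emph{autoregressive exogenous} (ARX) systems is harder to analyse, because the regressors are simulated anew for each candidate parameter. Its strong consistency is the main theorem of Car\`e, Weyer, Cs\'aji and Campi \cite[Theorem~2]{CWCC}, and theirs is the only proof known to us. They establish the limits of the correlations of the true and simulated outputs, prove that the simulated outputs are equicontinuous in the parameter, and apply martingale convergence. Two covering arguments make the limits uniform, and results from identifiability theory show that the limiting covariance matrices are nonsingular.

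The proof given here needs none of these steps. We bound the correlations of finitely many sign-perturbed signals at all lags at once. The parameter enters only through summable weights on these correlations, so uniformity is automatic. The same bound, together with a polynomial identity, keeps the sample covariance matrices away from singularity, whether or not they converge. The true system needs no separate analysis, since it has the law of one of the simulated systems.

Several ingredients are borrowed. From \cite{CWCC} we keep the plan of estimating the sums and their normalising matrices separately, the conditioning on the noise, the convolution bound on fourth powers, and the observation that the perturbed errors of a false model are exciting. Deducing uniformity in a parameter from uniformity in the lag goes back at least to Hannan \cite{Hannan}; see \cite{ACH} for rates and \cite{CW} for related finite-sample estimates in identification. Applying the autoregressive polynomial to a linear form in the regressor is a classical way of proving excitation \cite{BS,LW}. Our contribution is the short argument that results from combining them.

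\medskip
\noindent\emph{Structure of the paper}

\noindent Sections \ref{sec:setting} and \ref{sec:sps} describe the system and the confidence region. Section \ref{sec:asymptotic} states the consistency theorem and its consequence for the shape of the region, and Section \ref{sec:conclusions} concludes. Appendix \ref{app:proofs} contains the proofs. That of the main theorem is Appendix \ref{app:consistency}, which is independent of the other two. The textbook results we use are stated in Appendix \ref{app:tools}.

\section{Problem Setting}\label{sec:setting}

The scalar input $U_t$, output $Y_t$ and noise $N_t$ are related, for $t\ge1$, by
\begin{equation}\label{eq:system}
Y_t=\varphi_t^\T\theta^*+N_t,\qquad
\varphi_t\triangleq[-Y_{t-1},\ldots,-Y_{t-n_a},U_{t-1},\ldots,U_{t-n_b}]^\T .
\end{equation}
The orders $n_a,n_b$ are known, and $d\triangleq n_a+n_b$. Let $D$ be the delay operator, $(Du)_t=u_{t-1}$. To a candidate $\theta=[a_1,\ldots,a_{n_a},b_1,\ldots,b_{n_b}]^\T$ we attach the polynomials and the prediction errors
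\[
A_\theta\triangleq1+\sum_{j=1}^{n_a}a_jD^j,\qquad
B_\theta\triangleq\sum_{j=1}^{n_b}b_jD^j,\qquad
\hat N_t(\theta)\triangleq Y_t-\varphi_t^\T\theta .
\]
Thus $A_\theta Y=B_\theta U+\hat N(\theta)$ and $\hat N(\theta^*)=N$. A least-squares estimate $\hat\theta_n$ is a minimiser of $\sum_{t=1}^n\hat N_t(\theta)^2$ over $\mathbb R^d$.

\begin{assumption}[symmetry]\label{ass:sym}
The parameter $\theta^*$, the input and the initial conditions are deterministic. For every deterministic sequence $s_t\in\{-1,1\}$, the processes $\{s_tN_t\}$ and $\{N_t\}$ have the same law.
\end{assumption}

\section{Construction of the Confidence Region}\label{sec:sps}

\subsection{The SPS algorithm}

We recall the construction of \cite{CWCC}. Fix integers $m>q>0$. For $1\le i\le m-1$ and $t\ge1$, let $\alpha_{i,t}$ be independent \emph{random signs}, equal to $\pm1$ with equal probabilities and independent of the noise. Put $\alpha_{0,t}\triangleq1$. For $0\le i\le m-1$, define the perturbed errors and the simulated output by
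\begin{equation}\label{eq:simulated}
W_{i,t}(\theta)\triangleq\alpha_{i,t}\hat N_t(\theta),\qquad
A_\theta\bar Y_i(\theta)=B_\theta U+W_i(\theta),
\end{equation}
where $\bar Y_i(\theta)$ has the initial conditions of $Y$. Let $\bar\varphi_{i,t}(\theta)$ be the regressor in \eqref{eq:system} with $\bar Y_i(\theta)$ in place of $Y$, and set
\begin{gather*}
G_{i,n}(\theta)\triangleq\frac1n\sum_{t=1}^n\bar\varphi_{i,t}(\theta)W_{i,t}(\theta),\qquad
R_{i,n}(\theta)\triangleq\frac1n\sum_{t=1}^n\bar\varphi_{i,t}(\theta)\bar\varphi_{i,t}(\theta)^\T,\\
S_i(\theta)\triangleq R_{i,n}(\theta)^{-1/2}\,G_{i,n}(\theta),
\end{gather*}
with a pseudoinverse if the matrix is singular. Note that $\bar Y_0(\theta)=Y$ for all $\theta$, so $R_n\triangleq R_{0,n}(\theta)$ does not depend on $\theta$.

Sort $\|S_0(\theta)\|,\ldots,\|S_{m-1}(\theta)\|$ in increasing order, breaking ties by an independent, uniformly distributed permutation $\pi$ of the indices. The \emph{SPS region} $\widehat\Theta_n$ consists of those $\theta$ for which $\|S_0(\theta)\|$ has rank at most $m-q$. In particular,
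\begin{equation}\label{eq:accept}
\theta\in\widehat\Theta_n\quad\Longrightarrow\quad
\|S_0(\theta)\|\le\|S_i(\theta)\|\ \text{ for at least $q$ indices } i\ge1 .
\end{equation}

\subsection{Exact confidence}

\begin{theorem}[{\cite[Theorem 1]{CWCC}}]\label{th:exact}
Under Assumption \ref{ass:sym}, $\Pr\{\theta^*\in\widehat\Theta_n\}=1-q/m$ for every $n$.
\end{theorem}

For completeness, Appendix \ref{app:exact} gives the argument of \cite{SPS,CWCC} in condensed form.

\section{Asymptotic Results}\label{sec:asymptotic}

\subsection{Assumptions}

As in the asymptotic analysis of \cite{CWCC}, all signals now vanish for $t\le0$, and the candidates are confined to a compact set $\Theta_c$ containing $\theta^*$. From here on, $\widehat\Theta_n$ means the part of the region that lies in $\Theta_c$. For a polynomial or power series $F=\sum_{k\ge0}f_kD^k$, let $|F|_1\triangleq\sum_k|f_k|$ and $|F|_2^2\triangleq\sum_kf_k^2$.

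\begin{assumption}[identifiability]\label{ass:coprime}
$A_{\theta^*}$ and $B_{\theta^*}$ have no common factor, and $\deg A_{\theta^*}=n_a$ or $\deg B_{\theta^*}=n_b$.
\end{assumption}

\begin{assumption}[stability]\label{ass:stable}
$\sup_{\theta\in\Theta_c}|1/A_\theta|_1<\infty$.
\end{assumption}

\begin{assumption}[growth]\label{ass:growth}
$\sum_{t=1}^n(U_t^4+N_t^4)=O(n)$ w.p.1.
\end{assumption}

\begin{assumption}[excitation]\label{ass:pe}
Let $\psi_t\triangleq[U_{t-1},\ldots,U_{t-d}]^\T$. There is $\kappa>0$ such that $\frac1n\sum_{t=1}^n\psi_t\psi_t^\T\succeq\kappa I$ for all large $n$.
\end{assumption}

These conditions follow from the hypotheses of \cite{CWCC}. Assumption \ref{ass:sym} is made there too. Assumption \ref{ass:coprime} holds for coprime polynomials of known orders, and Assumption \ref{ass:stable} follows from uniform stability. The noise in \cite{CWCC} is independent with $\sum_{t\le n}\E[N_t^8]=O(n)$. This gives $\sum_{t\le n}\E[N_t^4]=O(n)$ and, on summing over dyadic blocks, $\sum_t\E[N_t^8]/t^2<\infty$. Theorem \ref{th:slln} then yields the noise part of Assumption \ref{ass:growth}, while the input part is assumed directly. Finally, under the excitation condition of \cite{CWCC}, the matrix in Assumption \ref{ass:pe} converges to a positive definite covariance matrix plus a positive semidefinite term due to the mean.\footnote{The conditions on the input form Assumption 6 of \cite{CWCC}. That assumption is used in the proof of Theorem 2 there, although the list in the statement omits it. Some excitation is necessary: if $U=0$, no $S_i(\theta)$ depends on $b_1,\ldots,b_{n_b}$.}

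\subsection{Strong consistency}

\begin{theorem}[Strong Consistency]\label{th:consistency}
Under Assumptions \ref{ass:sym}--\ref{ass:pe}, there are w.p.1 finite, realisation-dependent numbers $C$ and $n_0$ such that
\[
\|\theta-\theta^*\|\le C\sqrt{\frac{\log n}{n}}\qquad\text{for all } n\ge n_0 \text{ and all } \theta\in\widehat\Theta_n .
\]
In particular, for every $\varepsilon>0$,
\[
\Pr\Bigg[\bigcup_{\bar n=1}^\infty\bigcap_{n=\bar n}^\infty
\Big\{\widehat\Theta_n\subseteq\{\theta:\|\theta-\theta^*\|\le\varepsilon\}\Big\}\Bigg]=1 .
\]
\end{theorem}

The second statement is \cite[Theorem 2]{CWCC}. Here the noise may be dependent, its average power may vanish, and no sample average is required to converge. The proof is in Appendix \ref{app:consistency}.

\subsubsection{Comment on the proof}

The delicate point is to keep $R_{i,n}(\theta)$ away from singularity on all of $\Theta_c$, where $A_\theta$ and $B_\theta$ need not be coprime. The case $n_a=n_b=1$, $b^*\neq0$ shows the mechanism. For a unit vector $x$, the number $x^\T R_{i,n}(\theta)x$ is the average power of $V_t=-x_1\bar Y_{i,t-1}(\theta)+x_2U_{t-1}$. By \eqref{eq:simulated},
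\[
V_t+aV_{t-1}=x_2U_{t-1}+(ax_2-bx_1)U_{t-2}-x_1W_{i,t-1}(\theta).
\]
The random signs prevent the last term from cancelling the input terms. The input terms disappear only when $x_2=b=0$. But then $\theta$ is at distance at least $|b^*|$ from $\theta^*$, so its prediction errors are large and the last term supplies the power.

\subsection{Asymptotic shape}

The next result needs a further condition, which also holds under the hypotheses of \cite[Theorem 3]{CWCC}.

\begin{assumption}[stationarity]\label{ass:iid}
The noise is i.i.d.\ with variance $\sigma^2$ and finite fourth moment, and $\frac1n\sum_{t=1}^nU_tU_{t-k}$ converges for each $k\ge0$.
\end{assumption}

Fix $p\in(0,1)$ and let $\mu$ be the $p$-quantile of the $\chi^2$ law with $d$ degrees of freedom. Write $\widehat\Theta_{n,m}$ for the region with $q=\lfloor(1-p)m\rfloor$, where $m$ is large enough that $q\geq1$.

\begin{theorem}[Asymptotic Shape]\label{th:shape}
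Under Assumptions \ref{ass:sym}--\ref{ass:iid}, there are random variables $\varepsilon_{n,m}$ and $\varepsilon_m$ such that
\[
\widehat\Theta_{n,m}\subseteq\Big\{\theta:(\theta-\hat\theta_n)^\T R_n(\theta-\hat\theta_n)\le\frac{\mu\sigma^2+\varepsilon_{n,m}}{n}\Big\},
\]
$\varepsilon_{n,m}\to\varepsilon_m$ in distribution as $n\to\infty$, and $\varepsilon_m\to0$ w.p.1 as $m\to\infty$.
\end{theorem}

In \cite[Theorem 3]{CWCC} the iterated limit is written as an almost sure one, but the argument there gives the inner limit in distribution. We prove the result in that sense only, in Appendix \ref{app:shape}.

\section{Concluding Remarks and Open Problems}\label{sec:conclusions}

Strong consistency of SPS for ARX systems has been reduced to one property of the sign-perturbed errors: they are nearly orthogonal to their own past and to the input. The rest is algebra.

Our argument leaves two questions open. The factor $\log n$ comes from a union bound, and one may ask when it can be lowered to $\log\log n$. Also, both proofs of consistency use the stability of all candidate models, so neither says whether unstable candidates are eventually rejected when the restriction to $\Theta_c$ is lifted.

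\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:exact}: exact confidence}\label{app:exact}

With products of sequences taken termwise, $\|S_i(\theta^*)\|=f(\alpha_iN)$ for a function $f$ that is the same for all $i\ge0$. By Assumption \ref{ass:sym} we may replace $N$ by $\beta N$, where $\beta$ is a further independent sequence of random signs. Now $\alpha_0\beta,\ldots,\alpha_{m-1}\beta$ are independent sequences of random signs, independent of $N$ and $\pi$. Hence the $m$ pairs $(f(\alpha_i\beta N),\pi(i))$ are exchangeable and distinct, and the lexicographic rank of the pair with $i=0$ is uniform on $\{1,\ldots,m\}$.\qed

\subsection{Proof of Theorem \ref{th:consistency}: strong consistency}\label{app:consistency}

\subsubsection{Outline}

Call $(i,\theta)$ a \emph{randomised pair} if $i\ge1$ and $\theta\in\Theta_c$, or if $(i,\theta)=(0,\theta^*)$. In the first case the algorithm supplies the random signs of $W_i(\theta)$, and in the second the noise does. We show that, over all such pairs, $G_{i,n}(\theta)$ is small and $R_{i,n}(\theta)$ is bounded below. Thus $S_i(\theta)$ is small for $i\geq1$, whereas $S_0(\theta)$ grows linearly with the distance from $\theta^*$.

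Throughout, $\delta_n\triangleq\sqrt{(\log n)/n}$ and $\tilde\theta\triangleq\theta^*-\theta$. The constants in $O(\cdot)$ may depend on the realisation. They never depend on $n$, on the pair $(i,\theta)$, or on the lags $j,k$ and the unit vector $x$ used below.

\subsubsection{Proof}

The theorem follows from two lemmas, proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:G}
W.p.1, $\|G_{i,n}(\theta)\|=O(\delta_n)$ over all randomised pairs.
\end{lemma}

\begin{lemma}\label{lem:R}
There is $\rho>0$ such that, w.p.1, for all large $n$, every randomised pair satisfies $R_{i,n}(\theta)\succeq\rho I$.
\end{lemma}

Since $\hat N_t(\theta)=N_t+\varphi_t^\T\tilde\theta$, we have $S_0(\theta)=S_0(\theta^*)+R_n^{1/2}\tilde\theta$. The lemmas give $\|S_i(\theta)\|=O(\delta_n)$ over all randomised pairs. Hence, by \eqref{eq:accept}, for large $n$ every $\theta\in\widehat\Theta_n$ satisfies
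\[
\sqrt\rho\,\|\tilde\theta\|\le\|R_n^{1/2}\tilde\theta\|
\le\|S_0(\theta^*)\|+\max_{i\ge1}\|S_i(\theta)\|=O(\delta_n),
\]
which is the claim.\qed

\subsubsection{Proofs of Lemmas \ref{lem:G} and \ref{lem:R}}\label{app:lemmas}

For scalar signals $u,v$, let $\ip uv\triangleq\frac1n\sum_{t=1}^nu_tv_t$ and $\|u\|_n^2\triangleq\ip uu$. Signals vanish for $t\le0$, so delaying $u$ can only remove terms from $\sum_{t\le n}|u_t|^r$. The triangle inequality therefore gives, for $r\ge1$,
\begin{equation}\label{eq:filter}
\sum_{t=1}^n|(Fu)_t|^r\le|F|_1^r\sum_{t=1}^n|u_t|^r .
\end{equation}
We abbreviate $W=W_i(\theta)$ and $\bar Y=\bar Y_i(\theta)$. The next lemma is the only probabilistic step.

\begin{lemma}\label{lem:white}
W.p.1, over all randomised pairs and all lags $j,k\ge0$,
\begin{align}
\ip{D^jW}{D^kU}&=O(\delta_n),\label{eq:WU}\\
\ip{D^jW}{D^kW}&=O(\delta_n)&&\text{if } j\neq k,\label{eq:WW}\\
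\|D^jW\|_n^2&=\|\hat N(\theta)\|_n^2+O(\delta_n)&&\text{if } j\le n_a.\label{eq:diag}
\end{align}
\end{lemma}

\begin{proof}
The process $W_0(\theta^*)=N$ has the same law as $W_1(\theta^*)=\alpha_1N$, and $U$ is deterministic. So it suffices to treat each $i\ge1$. Fix a noise realisation satisfying Assumption \ref{ass:growth}, so that only the signs are random.

Let $\mathcal X$ be the finite set of signals consisting of $U$, $Y$ and the $d$ components of $\varphi$. Applying \eqref{eq:filter} to $Y=A_{\theta^*}^{-1}(B_{\theta^*}U+N)$, we find $K>0$ such that
\begin{equation}\label{eq:fourth}
\sum_{t=1}^nu_t^4\le Kn\qquad\text{for all } u\in\mathcal X \text{ and } n\ge1 .
\end{equation}
The signal $\hat N(\theta)=Y-\varphi^\T\theta$ is a linear combination of members of $\mathcal X$, with coefficients bounded on $\Theta_c$. Hence $\max_{t\le n}W_t^2=O(\sqrt n)$. This proves \eqref{eq:diag}, because $\|D^jW\|_n^2$ differs from $\|W\|_n^2=\|\hat N(\theta)\|_n^2$ by at most $n_a$ terms $W_t^2/n$.

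By bilinearity, \eqref{eq:WU} and \eqref{eq:WW} follow if the sums
\begin{equation}\label{eq:sums}
\sum_t\alpha_{i,t-j}\,u_{t-j}v_{t-k}
\qquad\text{and, for $j\ne k$,}\qquad
\sum_t\alpha_{i,t-j}\alpha_{i,t-k}\,u_{t-j}v_{t-k}
\end{equation}
are $O(n\delta_n)$, where $u,v\in\mathcal X$ and $t$ runs over $\max(j,k)<t\le n$. These sums do not involve $\theta$. In each of them the sign factors are independent random signs, since each factor contains, exactly once, an $\alpha$ that occurs in no earlier factor. Moreover, $\sum_tu_{t-j}^2v_{t-k}^2\le Kn$ by \eqref{eq:fourth} and the Cauchy--Schwarz inequality. By Hoeffding's inequality (Theorem \ref{th:hoeffding}), each sum exceeds $\sqrt{8Kn\log n}$ in modulus with probability at most $2n^{-4}$.

A sum is empty unless $j,k<n$, so there are $O(n^2)$ sums to consider for each $n$. Since $\sum_n n^2\cdot n^{-4}<\infty$, the Borel--Cantelli lemma shows that w.p.1, for all large $n$, none of them exceeds this threshold.
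\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:G}]
The components of $G_{i,n}(\theta)$ have the form $\ip W{D^jU}$ or $-\ip W{D^j\bar Y}$ with $j\ge1$. The former are $O(\delta_n)$ by \eqref{eq:WU}. For the latter, expand $1/A_\theta=\sum_kh_kD^k$ and $B_\theta/A_\theta=\sum_kg_kD^k$. By \eqref{eq:simulated},
\begin{equation}\label{eq:expand}
\ip W{D^j\bar Y}=\sum_{k\ge0}h_k\ip W{D^{j+k}W}+\sum_{k\ge0}g_k\ip W{D^{j+k}U}.
\end{equation}
This is $O(\delta_n)$ by \eqref{eq:WU} and \eqref{eq:WW}, because $\sum_k(|h_k|+|g_k|)\le(1+|B_\theta|_1)\,|1/A_\theta|_1$ is bounded on $\Theta_c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:R}]
For a unit vector $x\in\mathbb R^d$, define
\[
P\triangleq\sum_{j=1}^{n_a}x_jD^j,\qquad
Q\triangleq\sum_{j=1}^{n_b}x_{n_a+j}D^j,\qquad
M\triangleq A_\theta Q-B_\theta P .
\]
Then $x^\T R_{i,n}(\theta)x=\|QU-P\bar Y\|_n^2$, and \eqref{eq:simulated} gives the identity
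\[
A_\theta(QU-P\bar Y)=MU-PW .
\]
The polynomial $M$ has bounded coefficients and involves only $D,\ldots,D^d$. Let $L\triangleq\max_{\Theta_c}|A_\theta|_1^2$. We apply \eqref{eq:filter} with $r=2$, and then expand the square using Lemma \ref{lem:white} and Assumption \ref{ass:pe}. For large $n$ this yields
\begin{equation}\label{eq:key}
L\,x^\T R_{i,n}(\theta)x\ \ge\ \|MU-PW\|_n^2\ \ge\
\kappa|M|_2^2+|P|_2^2\,\|\hat N(\theta)\|_n^2-O(\delta_n).
\end{equation}

Next, there is $c>0$ such that
\begin{equation}\label{eq:algebra}
|M|_2^2+|P|_2^2\,\|\tilde\theta\|^2\ge c\qquad\text{for all }\theta\in\Theta_c\text{ and }\|x\|=1 .
\end{equation}
By continuity and compactness, we need only show that the left-hand side never vanishes. If it does, then $A_\theta Q=B_\theta P$. Here $P\ne0$, since otherwise $Q=0$ and $x=0$; hence $\theta=\theta^*$. Coprimeness now gives $P=JA_{\theta^*}$ and $Q=JB_{\theta^*}$ for a polynomial $J\ne0$. As $P$ has no constant term, neither has $J$, so $\deg J\ge1$. By Assumption \ref{ass:coprime}, $\deg P>n_a$ or $\deg Q>n_b$, a contradiction.

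We now use \eqref{eq:key} twice. For the pair $(0,\theta^*)$, \eqref{eq:algebra} reads $|M|_2^2\ge c$. So $R_n\succeq\rho_0I$ for large $n$, with $\rho_0\triangleq\kappa c/(2L)$. Together with Lemma \ref{lem:G}, this gives
\begin{equation}\label{eq:power}
\|\hat N(\theta)\|_n^2=\|N\|_n^2+2\tilde\theta^\T G_{0,n}(\theta^*)+\tilde\theta^\T R_n\tilde\theta
\ \ge\ \rho_0\|\tilde\theta\|^2-O(\delta_n).
\end{equation}
For an arbitrary randomised pair, we insert \eqref{eq:power} into \eqref{eq:key} and use \eqref{eq:algebra} to get
\[
L\,x^\T R_{i,n}(\theta)x\ge c\min(\kappa,\rho_0)-O(\delta_n).
\]
The lemma follows with $\rho\triangleq c\min(\kappa,\rho_0)/(2L)$.
\end{proof}

\noindent\emph{Remark.} If $\liminf_n\|N\|_n>0$ w.p.1, Theorem \ref{th:consistency} holds without Assumption \ref{ass:coprime}. Indeed, the equality in \eqref{eq:power} gives $\|\hat N(\theta)\|_n^2\ge\|N\|_n^2-O(\delta_n)$, and $|M|_2^2+|P|_2^2$ has a positive minimum. Lemma \ref{lem:R}, with a realisation-dependent $\rho$, then follows directly from \eqref{eq:key}.

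\subsection{Proof of Theorem \ref{th:shape}: asymptotic shape}\label{app:shape}

Fix $m$, let $i\ge1$, and write $\Delta f\triangleq f(\theta)-f(\theta^*)$. We first show that, on the region, $S_i(\theta)$ may be replaced by $S_i(\theta^*)$.

Since $\Delta(1/A)=(A_{\theta^*}-A_\theta)/(A_\theta A_{\theta^*})$, both $|\Delta(1/A)|_1$ and $|\Delta(B/A)|_1$ are $O(\|\tilde\theta\|)$. Also $\Delta W=\alpha_i\varphi^\T\tilde\theta$. By \eqref{eq:filter} and \eqref{eq:fourth}, $\|\bar Y\|_n=O(1)$ and $\|\Delta\bar Y\|_n=O(\|\tilde\theta\|)$, whence $\Delta R_{i,n}=O(\|\tilde\theta\|)$. By \eqref{eq:expand}, each component of $nG_{i,n}(\theta)$ is a linear combination of the sums \eqref{eq:sums}. Its coefficients are products of $h_k$, $g_k$ or $1$ with signed monomials in $\theta$ of degree at most two. Passing from $\theta^*$ to $\theta$ thus changes the coefficient sequence by $O(\|\tilde\theta\|)$ in $\ell^1$, so $\Delta G_{i,n}=O(\delta_n\|\tilde\theta\|)$.

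As $\|S_i\|^2=G_{i,n}^\T R_{i,n}^{-1}G_{i,n}$ for large $n$, Lemmas \ref{lem:G} and \ref{lem:R} give $\Delta\|S_i\|^2=O(\delta_n^2\|\tilde\theta\|)$. By the rate in Theorem \ref{th:consistency},
\[
\eta_{n,m}\triangleq\max_{i\ge1}\ \sup_{\theta\in\widehat\Theta_{n,m}\cup\{\theta^*\}}n\,\big|\Delta\|S_i\|^2\big|=O(n\delta_n^3)\longrightarrow0\quad\text{w.p.1}.
\]
Let $Z_{n,m}$ be the $q$th largest of the numbers $n\|S_i(\theta^*)\|^2$, $i\ge1$. The normal equation gives $\|S_0(\theta)\|^2=(\theta-\hat\theta_n)^\T R_n(\theta-\hat\theta_n)$. By \eqref{eq:accept}, the claimed inclusion therefore holds with
\[
\varepsilon_{n,m}\triangleq Z_{n,m}+\eta_{n,m}-\mu\sigma^2 .
\]

It remains to find the limit law of $Z_{n,m}$. Each entry of $R_{i,n}(\theta^*)$ is a combination, with fixed and absolutely summable coefficients, of the numbers $\ip{D^ju}{D^kv}$ with $u,v\in\{U,\alpha_iN\}$. These numbers are uniformly bounded by the Cauchy--Schwarz inequality. By Lemma \ref{lem:white}, Assumption \ref{ass:iid} and the strong law for $N_t^2$, each converges w.p.1 to a deterministic limit that does not depend on $i$. By dominated convergence, all the $R_{i,n}(\theta^*)$ tend to one deterministic matrix $\bar R$, which is positive definite by Lemma \ref{lem:R}.

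Stack the vectors $\alpha_{i,t}N_t\bar\varphi_{i,t}(\theta^*)$, $1\le i\le m-1$, into a vector $\xi_t$. This is a martingale difference sequence for the filtration $\mathcal F_t$ generated by the noise and the signs up to time $t$. The matrix $\frac1n\sum_{t\le n}\E[\xi_t\xi_t^\T\mid\mathcal F_{t-1}]$ is block diagonal, with blocks $\sigma^2R_{i,n}(\theta^*)\to\sigma^2\bar R$. Taking expectations in \eqref{eq:filter} with $r=4$, and using the independence of $N_t$ from $\mathcal F_{t-1}$, we get $\sum_{t\le n}\E\|\xi_t\|^4=O(n)$.

By Theorem \ref{th:clt}, the vectors $\sqrt n\,G_{i,n}(\theta^*)$ converge jointly in distribution to independent $\mathcal N(0,\sigma^2\bar R)$ vectors. Hence the numbers $n\|S_i(\theta^*)\|^2$ converge jointly in distribution to $\sigma^2X_i$, where $X_1,X_2,\ldots$ are i.i.d.\ $\chi^2$ variables with $d$ degrees of freedom. It follows that $\varepsilon_{n,m}\to\varepsilon_m\triangleq\sigma^2(\mu_m-\mu)$ in distribution, where $\mu_m$ is the $q$th largest of $X_1,\ldots,X_{m-1}$. Finally, $q/m\to1-p$ and the $\chi^2$ distribution function is strictly increasing at $\mu$. The strong law, applied to the indicators of $\{X_i\le\mu\pm\epsilon\}$ for rational $\epsilon>0$, gives $\mu_m\to\mu$ w.p.1.\qed

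\section{Probabilistic Tools Used in the Proofs}\label{app:tools}

Of the following results, only the first enters the proof of Theorem \ref{th:consistency}.

\begin{theorem}[Hoeffding \cite{Hoeffding}]\label{th:hoeffding}
Let $s_1,\ldots,s_n$ be independent random signs, and let $c_1,\ldots,c_n$ be real numbers with $\sum_tc_t^2\le v$, where $v>0$. For every $\lambda>0$,
\[
\Pr\Big\{\Big|\sum_{t=1}^ns_tc_t\Big|>\lambda\Big\}\le2e^{-\lambda^2/(2v)} .
\]
\end{theorem}

\begin{theorem}[Kolmogorov's strong law; see \cite{Shiryaev}]\label{th:slln}
If $\xi_1,\xi_2,\ldots$ are independent and $\sum_t\operatorname{Var}(\xi_t)/t^2<\infty$, then $\frac1n\sum_{t=1}^n(\xi_t-\E[\xi_t])\to0$ w.p.1.
\end{theorem}

The last result is \cite[Theorem 35.12]{Billingsley} with Lyapunov's condition, extended to vectors by the Cram\'er--Wold device.

\begin{theorem}[Martingale central limit theorem]\label{th:clt}
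Let $\{\xi_t\}$ be a vector martingale difference sequence for a filtration $\{\mathcal F_t\}$. Suppose that $\sum_{t\le n}\E\|\xi_t\|^4=o(n^2)$ and that $\frac1n\sum_{t\le n}\E[\xi_t\xi_t^\T\mid\mathcal F_{t-1}]$ converges in probability to a deterministic matrix $\Sigma$. Then $n^{-1/2}\sum_{t\le n}\xi_t$ converges in distribution to $\mathcal N(0,\Sigma)$.
\end{theorem}

\end{document}
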